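# Tight bounds on the size of minimal contradictions among datasets with overlapping variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal structures learned from datasets with overlapping variables can contradict one another. Tillman and Spirtes [2011] pool conditional independence tests so that all datasets agree on the variables they share. We determine how far such agreement is from the existence of a joint structure. Call a family of marginal structures a minimal contradiction if no maximal ancestral graph fits the whole family, but every proper subfamily can be fitted. We show that the largest minimal contradiction on $n$ variables has $\Theta(2^n/\sqrt n)$ members. For each fixed $k\ge3$, the answer is $\Theta(n^k)$ if every dataset measures at most $k$ variables, and also $\Theta(n^k)$ if every dataset omits at most $k$ variables. With datasets of unrestricted size, a single wrong test can create a contradiction of order $2^n/\sqrt n$, and a single causal conclusion can depend on that many datasets even when every test is correct. These worst-case bounds hold whether or not latent and selection variables are allowed.

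## 1 INTRODUCTION

The variables of a causal system are often spread over several studies, none of which records all of them. Each study gives conditional independence information about its own variables, and we would like to find the graphs over all of the variables which agree with every study. The ION algorithm [Tillman *et al.*, 2009] does this by combining structures learned separately from each dataset. Statistical errors can make two of these structures disagree about variables they share, in which case no graph agrees with both.

The IOD algorithm [Tillman and Spirtes, 2011] decides each conditional independence only once, using all of the datasets which contain the relevant variables. Such disagreements then cannot occur. Later systems also use shared tests [Nair *et al.*, 2024; Hahn *et al.*, 2026]. Other conflicts remain possible, and several methods resolve them by discarding or weighting test results [Hyttinen *et al.*, 2014; Triantafillou and Tsamardinos, 2015].

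It is natural to try to extend the remedy in IOD by reconciling every three datasets, or every $t$ datasets. How large must $t$ be before a joint graph is guaranteed to exist? The same number tells us how many datasets we may have to show a researcher in order to explain an empty output. Since a graph on $n$ variables is described by $O(n^2)$ bits, one might hope for a polynomial in $n$.

In this paper, we show that the answer is within a constant factor of $\binom{n}{\lfloor n/2\rfloor}$. This is the bound obtained by simply ignoring every dataset whose variables are contained in those of another. The corresponding simple bound also has the correct order when each dataset measures at most $k$ variables, or omits at most $k$ variables, for any fixed $k\ge3$. The latter case is suggested by the fMRI application of Tillman and Spirtes [2011], where each dataset lacks at most four variables.

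We know of no earlier superpolynomial lower bound on this number. The analogous passage from local to global consistency for probability distributions goes back to Vorob'ev [1962]. The closest results for causal graphs concern underdetermination. Mayo-Wilson [2014] describes what is lost by combining small studies, and Zhang *et al.* [2024] and Franquesa Monés *et al.* [2026] show that exponentially many tests can be needed to verify a Markov equivalence class. We borrow their device of hiding one independence among many candidates. In those arguments, the test results are consistent. To obtain a contradiction, we need further datasets which force some candidate to hold while revealing nothing about which one. Constructing these datasets is our main task.

Section 2 gives definitions; section 3 gives upper bounds; section 4 treats datasets of unrestricted size; sections 5 and 6 treat datasets which measure and omit few variables, respectively; and section 7 lists open problems. All proofs are in the appendix.

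## 2 BACKGROUND

We use the standard notions of directed acyclic graph (DAG), d-separation, maximal ancestral graph (MAG), and m-separation [Richardson and Spirtes, 2002]. MAGs may contain bidirected and undirected edges, which represent latent and selection variables. We write $x\perp y\mid Z$ for separation and $x\perp y$ when $Z$ is empty. $\mathbf{An}(X)$ is the set of ancestors of members of $X$, including $X$ itself. A *trek* is a path without colliders. Throughout, $\mathcal V$ is a set of $n$ variables, $[N]=\{1,\dots,N\}$, and $B(n)=\binom{n}{\lfloor n/2\rfloor}$.

We represent a dataset by the outcomes of its tests.

**Definition 2.1** (report). A *report* on $D\subseteq\mathcal V$ assigns a verdict, true or false, to each statement $x\perp y\mid Z$ whose variables lie in $D$, in such a way that the true statements are the m-separations of some MAG over $D$. A graph over $\mathcal V$ *fits* the report if its separations within $D$ are exactly the true statements. The report is then the *marginal* of the graph on $D$. A report is *blank* if all of its verdicts are false.

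A report is thus a Markov equivalence class of MAGs over $D$. A family of reports is *pooled* if no statement receives different verdicts in two reports. This is the property that the test used in IOD guarantees.

**Definition 2.2** (minimal contradiction). A family of reports is *consistent* if some MAG over $\mathcal V$ fits all of them. It is a *minimal contradiction* if it is not consistent, but all of its proper subfamilies are.

Let $h(n)$ be the largest size of a pooled minimal contradiction, or 0 if there is none. Define $h_k(n)$ in the same way for reports with $|D|\le k$, and $\bar h_k(n)$ for reports with $|\mathcal V\setminus D|\le k$. A minimal contradiction with three or more members is automatically pooled, since any two of its members are consistent.

Each of our constructions has *auxiliary* reports and *main* reports. We show that no MAG fits the whole family, and that for each main report some DAG over $\mathcal V$ fits all of the other reports. Every minimal inconsistent subfamily must then contain every main report. It follows that the lower bounds also hold when MAGs are replaced in definition 2.2 by any subclass which contains the DAGs.

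To compute marginals of a DAG, we use its *projection* onto $D$. This graph has an edge $x\to y$ if the DAG has a directed path from $x$ to $y$ with no interior node in $D$. It has an edge $x\leftrightarrow y$ if the DAG has a trek into both $x$ and $y$ with no interior node in $D$. Among the variables in $D$, d-separation in the DAG coincides with m-separation in the projection [Verma, 1993].

We say that $x,y\in D$ are *tied* if they are joined by a trek, possibly a single edge, with no interior node in $D$. No subset of $D$ separates tied variables. In particular, the marginal on $D$ is blank if all pairs are tied.

## 3 UPPER BOUNDS

In a pooled family, a report on $D$ is implied by any report on a superset of $D$. Together with Sperner's theorem in the form proved by Lubell [1966], this gives the following bounds.

**Theorem 3.1** (upper bounds). $h(n)\le B(n)$. For $k\le n/2$, both $h_k(n)$ and $\bar h_k(n)$ are at most $\binom nk$. Moreover, $h_2(n)=0$.

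Pooling therefore removes every contradiction when each dataset has at most two variables.

Much smaller subfamilies suffice if we only want to fit most of the reports. This follows from the counting argument of Blumer *et al.* [1987].

**Theorem 3.2** (approximate consistency). If every subfamily of at most $t$ reports is consistent, then some MAG fits all but a fraction at most $n^2/t$ of the reports.

The next three sections show that, for an exact fit, theorem 3.1 has the correct order.

## 4 DATASETS OF UNRESTRICTED SIZE

Let $N=n-8\ge3$ and $\mathcal V=W\cup\{p,a,c,e,x,y,z,q\}$, where $|W|=N$. For nonempty $T,U\subseteq W$ with $T\cup U=W$, let $\mathcal G(T,U)$ be the DAG with the following edges:

(i) $p\to x\leftarrow a$, $\;y\leftarrow e\to z$, and $y\to q\leftarrow z$

(ii) $c\to w$ for all $w\in W$

(iii) $x\to w\to y$ for $w\in T$, and $p\to w$ for $w\in W\setminus T$

(iv) $w\to z$ for $w\in U$.

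The auxiliary reports are the marginals on the sets in table 1. They do not depend on $T$ or $U$.

| Variables | Projection |
|---|---|
| $\{p,q\}\cup W$ | $p\to w\to q$ and $w\leftrightarrow w'$ for all distinct $w,w'\in W$ |
| $\{p,e,y,z,q\}$ | $p\to y\leftarrow e$, $\;p\to z\leftarrow e$, $\;y\leftrightarrow z$, $\;y\to q\leftarrow z$ |
| $\{p,a,c,x,y\}$ | $p\to x\leftarrow a$, $\;x\to y\leftarrow c$ |
| $\{p,c,e,w\}$, for each $w\in W$ | $p\to w\leftarrow c$, with $e$ isolated |

Table 1: Auxiliary reports for section 4

Let $s=\lfloor (N-1)/2\rfloor$. The main reports are the blank reports on $\{p,y\}\cup T$ for all $T\subseteq W$ of size $s$, and on $\{p,z\}\cup U$ for all $U\subseteq W$ of size $N-1-s$. Their number is
$$\binom Ns+\binom N{s+1}=\binom{N+1}{s+1}=B(n-7).$$

The auxiliary reports force the ancestors of $y$ in $W$ to separate $y$ from $p$, and likewise for $z$. The main reports then say that these two sets of ancestors are too large to be disjoint. Any common member turns out to lie on a directed path from $x$ to $z$. If one main report is withdrawn, the two sets can partition $W$.

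**Theorem 4.1** (entailment). For $n\ge11$, there is a family of at least $B(n-7)$ marginals of one DAG over $\mathcal V$ such that $x$ is an ancestor of $z$ in every MAG which fits the family, and no proper subfamily has this property.

Theorem 4.1 involves no statistical errors. It shows that any derivation of a true causal relation from such reports may have to cite exponentially many datasets. Adding a report on two variables turns the example into a contradiction.

**Theorem 4.2** (contradiction). For $n\ge11$,
$$B(n)/128\;\le\;B(n-7)\;\le\;h(n)\;\le\;B(n).$$
The minimal contradiction giving the lower bound differs from the marginals of each of $B(n-7)$ DAGs in exactly one verdict, and these verdicts lie in different reports.

Suppose the data come from one of these DAGs and the corresponding independence is falsely rejected, while all other tests are correct. Any procedure which returns only graphs that fit every report must then return nothing. Yet no proper subfamily is inconsistent, and $B(n-7)$ different datasets are each a possible source of the single error.

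## 5 DATASETS WHICH MEASURE FEW VARIABLES

The previous construction uses a report on all of $W$. We now use reports on at most $k$ variables to force a choice of one variable from each of $k$ blocks, together with an independence among the chosen variables.

Let $k\ge3$ and $N\ge2$. There is one variable $p$ outside the blocks. Block $i\in[k]$ contains $w_{ij},a_{ij},c_{ij},q_{ij}$ for $j\in[N]$, $u_{ij}$ for $j\in[N+1]$, and $e_i$. This gives $k(5N+2)+1$ variables. We write $z_i$ for $u_{i1}$.

For $\tau\in[N]^k$, let $t_i=w_{i,\tau_i}$, and let $\mathcal G_\tau$ have the following edges, where $i\in[k]$ and $j\in[N]$:

(i) $a_{ij}\to w_{ij}$, $\;c_{ij}\to u_{ij}$, and $e_i\to z_i$

(ii) $p\to w_{ij}$ whenever $w_{ij}\ne t_2$

(iii) for $j\ne\tau_i$: $\;w_{ij}\to q_{ij}$, $\;c_{ij}\to q_{ij}$, and $u_{ij}\to u_{i,j+1}$

(iv) for $j=\tau_i$: $\;w_{ij}\to z_i$, $\;u_{ij}\to q_{ij}$, and $c_{ij}\to u_{i,j+1}$

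(v) $z_i\to t_2$ for $i\ge3$, and $a_{1j}\to t_2$ for $j\ne\tau_1$.

Each block is acyclic and all edges between blocks point into block 2, so $\mathcal G_\tau$ is a DAG. The auxiliary reports are listed in table 2. The main reports are the $N^k$ blank reports on the sets $D_\tau=\{w_{1,\tau_1},\dots,w_{k,\tau_k}\}$.

| | Variables | True statements |
|---|---|---|
| A1 | $\{p,w_{ij},q_{ij}\}$ | only $p\perp q_{ij}\mid w_{ij}$ |
| A2 | $\{q_{ij},u_{ij},u_{i,j+1}\}$ | only $q_{ij}\perp u_{i,j+1}\mid u_{ij}$ |
| A3 | $\{p,a_{ij},w_{ij}\}$; $\;\{p,e_i,z_i\}$ | only $p\perp a_{ij}$; only $p\perp e_i$ |
| A4 | $\{p,z_1,z_2\}$ | only $z_1\perp z_2\mid p$ |
| A5 | $\{p,z_2,\dots,z_k\}$ | those of the DAG with edges $p\to z_i\to z_2$ for $i\ge3$ |
| A6 | $\{e_i,w_{ij}\}$; $\;\{e_i,u_{i,N+1}\}$; $\;\{a_{ij},z_m\}$ for $i\le2<m$ | the two variables are independent |

Table 2: Auxiliary reports for section 5

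The reports A2 force $z_i$ to be an ancestor of some $q_{ij}$ without identifying $j$. The remaining reports turn these $k$ hidden choices into an independence within $D_\tau$.

**Theorem 5.1** (few measured variables). If $k\ge3$, $N\ge2$, and $n\ge k(5N+2)+1$, then $h_k(n)\ge N^k$. Hence $h_k(n)=\Theta(n^k)$ for every fixed $k\ge3$.

## 6 DATASETS WHICH OMIT FEW VARIABLES

Hiding a choice is harder when every report covers almost all of the variables. We do so by simulating a Boolean formula, with the report for a clause omitting exactly the literals of that clause.

Let $\Phi$ be an unsatisfiable formula in conjunctive normal form over $x_1,\dots,x_m$, in which each clause is a set of between 2 and $m-1$ literals. We use $6m+3$ variables:

- the set $\Lambda$ of all $2m$ literals
- the sets $M=\{\mu_1,\dots,\mu_m\}$ and $Q=\{q_1,\dots,q_m\}$
- a variable $b_\ell$ for each $\ell\in\Lambda$
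- three further variables $e$, $\nu$, and $y$.

For a truth assignment $\alpha$, the DAG $\mathcal G_\alpha$ is complete on $M\cup\Lambda$, in a fixed order which places $M$ first. Its remaining edges are given in table 3.

| Variable | Parents |
|---|---|
| $e$ | $M\cup\Lambda$ |
| $\nu$ | $M$ |
| $y$ | $M$, $\nu$, and the literals which are true under $\alpha$ |
| $b_\ell$, for $\ell\in\{x_j,\bar x_j\}$ | $M\setminus\{\mu_j\}$, $\;\Lambda\setminus\{\ell\}$, $\;\nu$, and also $y$ if $\ell$ is false under $\alpha$ |
| $q_j$ | $b_{x_j}$ and $b_{\bar x_j}$ |

Table 3: Parents in $\mathcal G_\alpha$

The auxiliary reports are the marginals on
$$D_0=\mathcal V\setminus\{y,\nu\}\qquad\text{and}\qquad D_j=\mathcal V\setminus\{\mu_j,b_{x_j},b_{\bar x_j}\}\quad(j\in[m]).$$
For each clause $C$, the report $R_C$ is the marginal of $\mathcal G_\alpha$ on $\mathcal V\setminus C$, where $\alpha$ is any assignment which satisfies $C$.

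**Theorem 6.1** (simulation). For $\Phi$ as above, the auxiliary reports do not depend on $\alpha$, and $R_C$ is the same for every $\alpha$ which satisfies $C$. No MAG fits all of the auxiliary reports and all of the reports $R_C$.

Lee [2009] showed that minimal unsatisfiable formulas with clauses of size $k\ge3$ can have $\Omega(m^k)$ clauses. We apply theorem 6.1 to a simple formula of this kind, which is written out in the appendix.

**Theorem 6.2** (few omitted variables). If $k\ge3$, $N\ge2$, and $n\ge12kN$, then $\bar h_k(n)\ge N^k$. Hence $\bar h_k(n)=\Theta(n^k)$ for every fixed $k\ge3$.

## 7 CONCLUSION

Pooled tests remove direct disagreements between two datasets. We showed that the contradictions which remain can be as large, up to constant factors, as the containment relation among variable sets permits. This holds for unrestricted datasets and, for fixed $k\ge3$, for datasets which measure or omit at most $k$ variables. Consistency of all subfamilies of polynomial size guarantees a graph which fits most of the datasets, but in general does not guarantee one which fits them all.

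These are worst-case results about conditional independence verdicts, and they do not say how often large contradictions arise in real data. Three questions remain open. The first is the asymptotic behavior of $h(n)/B(n)$, which lies between $1/128$ and 1. The second is the order of $\bar h_1(n)$ and $\bar h_2(n)$, which our construction does not reach. The third is whether the fraction $n^2/t$ in theorem 3.2 can be reduced.

## APPENDIX

### Proofs

We begin with the upper bounds.

*Proof of theorem 3.1.* In a pooled minimal contradiction, no variable set contains another, since otherwise the report on the smaller set could be deleted without restoring consistency. For such a family of sets, $\sum_D\binom n{|D|}^{-1}\le1$ [Lubell, 1966]. We always have $\binom n{|D|}\le B(n)$. If $k\le n/2$ and either $|D|\le k$ or $|D|\ge n-k$, then $\binom n{|D|}\le\binom nk$. This gives the three bounds.

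Given a pooled family of reports on at most two variables each, join every pair reported as dependent by a bidirected edge. Nonadjacent nodes of this graph are separated by the empty set, so it is a MAG which fits every report. □

*Proof of theorem 3.2.* There are at most $5^{n(n-1)/2}<e^{n^2}$ MAGs over $\mathcal V$. Suppose each fails to fit more than a fraction $n^2/t$ of the reports. Draw $t$ reports independently and uniformly. A given MAG fits all of them with probability less than $e^{-n^2}$. By the union bound, some draw is fitted by no MAG, contrary to the hypothesis. □

For the lower bounds, we must reason about an arbitrary MAG which fits the reports. Replace each edge $x\leftrightarrow y$ by a new common parent of $x$ and $y$, and each edge $x-y$ by a new common child. Let $S$ be the set of new children. The result is a DAG with the same ancestor relations on $\mathcal V$, and m-separation given $Z$ in the MAG is d-separation given $Z\cup S$ in this DAG [Richardson and Spirtes, 2002, theorems 4.18 and 6.4]. We work in this DAG and write $\mathbf{An}^*(X)=\mathbf{An}(X\cup S)$.

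A walk between $x$ and $y$, in which nodes may repeat, is *active* given $Z$ if none of its noncolliders is in $Z$ and all of its colliders are in $\mathbf{An}^*(\{x,y\}\cup Z)$. If $x\not\perp y\mid Z$, then there is a *connecting path*, meaning an active path whose colliders are all in $\mathbf{An}^*(Z)$.

Conversely, an active walk lies within $\mathbf{An}^*(\{x,y\}\cup Z)$. Skipping its colliders gives a walk in the moral graph of that set which avoids $Z\cup S$, since members of $S$ can only be colliders. Separation in this moral graph is equivalent to d-separation [Lauritzen *et al.*, 1990], so $x\not\perp y\mid Z$.

The following facts are standard; for (a) and (b), see for example Claassen and Heskes [2011]. We include their short proofs.

**Lemma 7.1.** In any MAG:

(a) If $x\perp y\mid Z$, then $x\perp y\mid Z\cap\mathbf{An}^*(x,y)$. In particular, a minimal separating set is contained in $\mathbf{An}^*(x,y)$.

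(b) If $x\perp y\mid Z$ and $x\not\perp y\mid Z\cup\{v\}$, then $v\notin\mathbf{An}^*(\{x,y\}\cup Z)$.

(c) If $x\perp y\mid Z$ and $v\ne x$ is a variable in $\mathbf{An}(y)\setminus\mathbf{An}(Z)$, then $x\perp v\mid Z$. In particular, $x\perp y$ and $x\not\perp v$ imply $v\notin\mathbf{An}(y)$.

(d) If $F\subseteq U$ and $y\perp f\mid U\setminus\{f\}$ for all $f\in F$, then $y\perp f\mid U\setminus F$ for all $f\in F$.

*Proof.* (a) A connecting path given $Z\cap\mathbf{An}^*(x,y)$ lies within $\mathbf{An}^*(x,y)$. Its noncolliders therefore avoid $Z$, so it is active given $Z$.

(b) Otherwise, a walk which is active given $Z\cup\{v\}$ would be active given $Z$.

(c) A connecting path from $x$ to $v$ given $Z$, followed by a directed path from $v$ to $y$, would be active given $Z$.

(d) Suppose there is a connecting path from $y$ to $f$ given $U\setminus F$. Cut it at its first node $f'$ in $F$. The resulting path is active given $U\setminus\{f'\}$, contrary to the hypothesis. □

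Below, (a)–(d) always refer to lemma 7.1. For section 4, we first compute the marginals of $\mathcal G(T,U)$.

**Lemma 7.2.** Every $\mathcal G(T,U)$ has the projections in table 1. For $T',U'\subseteq W$, its marginal on $\{p,y\}\cup T'$ is blank if $T\not\subseteq T'$, and its marginal on $\{p,z\}\cup U'$ is blank if $U\not\subseteq U'$. Its only separation within $\{p,y\}\cup T$ is $p\perp y\mid T$, and its only separation within $\{p,z\}\cup U$ is $p\perp z\mid U$.

*Proof.* The nodes $p,a,c,e$ have no parents. Each $w\in W$ is a child of $c$, is reached from $p$ directly or through $x$, and is not a descendant of $e$. This gives the fourth row of the table.

For the first row, each $w$ reaches $q$ through $y$ or $z$ because $T\cup U=W$. The only nodes with a directed path to $q$ avoiding $W$ are $e,y,z$, and none of them is an ancestor of $W$. For the second row, $T$ and $U$ are nonempty, so $p$ and $c$ reach both $y$ and $z$, and both parents of $q$ are in the set. For the third row, both parents of $x$ are in the set, and every directed path from $p$ or $a$ to $y$ passes through $x$.

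Within $\{p,y\}\cup T'$, members of $T'$ are tied to one another through $c$, and to $p$ directly or through $x$. If $t\in T\setminus T'$, then the treks $p\to x\to t\to y$ and $w\leftarrow c\to t\to y$ tie $y$ to all of the other variables.

If $T'=T$, then $y$ is adjacent to each member of $T$, so only $p$ and $y$ can be separated. A separating set must contain each $t\in T$ because of the path $p\to x\to t\to y$. The set $T$ does separate them, since the only other parent of $y$ is $e$, whose only other neighbor $z$ is not in $\mathbf{An}(y)$.

The argument for $z$ is the same, using the path from $p$ to $z$ through a member of $U$. □

Next we show that the whole family entails the causal relation.

**Lemma 7.3.** In any MAG which fits all of the auxiliary and main reports of section 4, $x\in\mathbf{An}(z)$.

*Proof.* Apply (b) to the colliders $p\to y\leftarrow e$, $\;p\to z\leftarrow e$, $\;p\to x\leftarrow a$, and $p\to w\leftarrow c$ in table 1. It follows that none of $x,y,z$, and no member of $W$, is in $\mathbf{An}^*(p)$.

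The set $\{y,z\}$ is a minimal separating set for $p$ and $q$, so $y,z\in\mathbf{An}(q)$ by (a). Since $e\not\perp y$, $\;e\not\perp z$, and $e\perp w$ for all $w\in W$, (c) gives $y,z\notin\mathbf{An}(W)$. Applying (c) to $p\perp q\mid W$ now gives $p\perp y\mid W$ and $p\perp z\mid W$. By (a),
$$p\perp y\mid W\cap\mathbf{An}(y)\qquad\text{and}\qquad p\perp z\mid W\cap\mathbf{An}(z).$$
The main reports are blank, so neither statement can lie within one of them. Hence $|W\cap\mathbf{An}(y)|\ge s+1$ and $|W\cap\mathbf{An}(z)|\ge N-s$. Some $w\in W$ is therefore an ancestor of both $y$ and $z$.

Since $c\perp x$ and $c\not\perp w$, we have $w\notin\mathbf{An}(x)$. Applying (c) to $p\perp y\mid x$ gives $p\perp w\mid x$. As $p\not\perp w$, (a) gives $x\in\mathbf{An}^*(p,w)$. Since $x\notin\mathbf{An}^*(p)$, we conclude that $x\in\mathbf{An}(w)\subseteq\mathbf{An}(z)$. □

*Proof of theorem 4.1.* By lemma 7.2, all of the auxiliary and main reports are marginals of $\mathcal G(W,W)$. By lemma 7.3, they entail $x\in\mathbf{An}(z)$.

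To the main report on $\{p,y\}\cup T$, associate the DAG $\mathcal G(T,W\setminus T)$. No other set of size $s$ contains $T$, and no set of size $N-1-s$ contains $W\setminus T$. By lemma 7.2, this DAG fits every other report. In the same way, $\mathcal G(W\setminus U,U)$ fits every report except the main report on $\{p,z\}\cup U$.

In all of these associated DAGs, $x\notin\mathbf{An}(z)$. A minimal subfamily which entails $x\in\mathbf{An}(z)$ must therefore contain all $B(n-7)$ main reports. □

*Proof of theorem 4.2.* To the auxiliary and main reports, add the report on $\{a,z\}$ which states $a\perp z$. Since $a\not\perp x$, any MAG which fits the enlarged family has $x\notin\mathbf{An}(z)$ by (c). By lemma 7.3, the family is inconsistent.

Each associated DAG fits the new report, because $a$ has no parents and is not an ancestor of $z$. Every minimal inconsistent subfamily thus contains all of the main reports. By lemma 7.2, each associated DAG disagrees with its own main report in exactly one verdict.

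Finally, $B(j)\le2B(j-1)$ for all $j\ge1$, so $B(n-7)\ge B(n)/128$. The upper bound is theorem 3.1. □

For theorem 5.1, we again begin with the marginals.

**Lemma 7.4.** $\mathcal G_\tau$ fits every report in table 2, and its marginal on $D_\sigma$ is blank for every $\sigma\ne\tau$.

*Proof.* Note that $p$ is an ancestor of every $w_{ij}$ and every $z_i$. For $t_2$, this uses the path $p\to t_3\to z_3\to t_2$.

A1: The projection is $p\to w_{ij}\to q_{ij}$. If $j\ne\tau_i$, the other parent of $q_{ij}$ is $c_{ij}$, which has no parents and is not an ancestor of $w_{ij}$. If $j=\tau_i$, there is a path $w_{ij}\to u_{i1}\to\dots\to u_{ij}\to q_{ij}$. The nodes which reach $q_{ij}$ while avoiding $w_{ij}$ are then $e_i$ and the $u_{ij'},c_{ij'}$ with $j'\le j$. None of them is an ancestor of $w_{ij}$.

A2: If $j\ne\tau_i$, the projection is $q_{ij}\leftrightarrow u_{ij}\to u_{i,j+1}$. Indeed, $u_{ij}$ is not an ancestor of $q_{ij}$, and the only other possible parent of $u_{i,j+1}$ is $c_{i,j+1}$, which has no parents and is an ancestor of neither $q_{ij}$ nor $u_{ij}$. If $j=\tau_i$, the projection is $q_{ij}\leftarrow u_{ij}\leftrightarrow u_{i,j+1}$, since $u_{ij}$ is the only parent of $q_{ij}$ and is not an ancestor of $u_{i,j+1}$. Both projections have exactly the stated separation.

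A3: Each triple consists of two nodes without parents and a common descendant.

A4 and A5: For $i\ne2$, the ancestors of $z_i$ other than $p$ are $z_i,t_i,a_{i,\tau_i},e_i,c_{i1}$. A directed path from one of these nodes can leave block $i$ only through the edge $z_i\to t_2$, which is present exactly when $i\ge3$. Also, $p$ reaches $z_2$ only through $z_3,\dots,z_k$. The projections are therefore $z_1\leftarrow p\to z_2$ and the DAG stated in A5.

A6: The first variable in each pair has no parents and is not an ancestor of the second. For $\{e_i,u_{i,N+1}\}$, this is because the edge $u_{ij}\to u_{i,j+1}$ is absent when $j=\tau_i$.

Now let $\sigma\ne\tau$. The members of $D_\sigma$ other than $t_2$ are tied to one another through $p$, so we may suppose that $t_2\in D_\sigma$. If $\sigma_i\ne\tau_i$ for some $i\ge3$, then $w\leftarrow p\to t_i\to z_i\to t_2$ ties $t_2$ to every other $w\in D_\sigma$. Otherwise, $\sigma$ and $\tau$ differ only in their first coordinate. The treks $t_i\to z_i\to t_2$ for $i\ge3$ and $w_{1,\sigma_1}\leftarrow a_{1,\sigma_1}\to t_2$ then supply the remaining ties. □

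We next show that the auxiliary reports force an independence within some $D_\tau$.

**Lemma 7.5.** In any MAG which fits the reports in table 2, there is a $\tau\in[N]^k$ such that $t_1\perp t_2\mid\{t_3,\dots,t_k\}$, where $t_i=w_{i,\tau_i}$.

*Proof.* By A3 and (b), no $w_{ij}$ and no $z_i$ is in $\mathbf{An}^*(p)$. In particular, $z_i\notin\mathbf{An}(S)$. By A3, A6, and (c),
$$z_i\notin\mathbf{An}(w_{ij}),\qquad z_i\notin\mathbf{An}(u_{i,N+1}),\qquad w_{1j},w_{2j}\notin\mathbf{An}(z_3,\dots,z_k).\tag{1}$$

Let $\tau_i$ be the largest $j$ such that $z_i\in\mathbf{An}(u_{ij})$. It exists because $z_i=u_{i1}$, and it is at most $N$ by (1). For $j=\tau_i$, A2 and (a) give $u_{ij}\in\mathbf{An}^*(q_{ij},u_{i,j+1})$. Since $z_i\notin\mathbf{An}^*(u_{i,j+1})$, it follows that $z_i\in\mathbf{An}(q_{ij})$. By A1, (1), and (c),
$$p\perp z_i\mid t_i.\tag{2}$$
As $p\not\perp z_i$ and $t_i\notin\mathbf{An}^*(p)$, (a) gives $t_i\in\mathbf{An}(z_i)$.

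Let $T=\{t_3,\dots,t_k\}$ and $Z=\{z_3,\dots,z_k\}$. By A5, $Z$ is a minimal separating set for $p$ and $z_2$, so $Z\subseteq\mathbf{An}(z_2)$ by (a). Thus $\mathbf{An}(T)\subseteq\mathbf{An}(Z)\subseteq\mathbf{An}(z_2)$.

We claim that $p\perp z_2\mid T$. Suppose there is a connecting path given $T$. Its colliders lie in $\mathbf{An}^*(Z)$ and $p\perp z_2\mid Z$, so it passes through some $z_i\in Z$. Let $\pi$ be the part of the path from $p$ to $z_i$. Since $t_i$ is not a noncollider on $\pi$, (2) implies that $\pi$ has a collider outside $\mathbf{An}^*(p,z_i)$. Let $v$ be the last such collider.

As $v\in\mathbf{An}^*(T)$, we have $v\in\mathbf{An}(t_m)\subseteq\mathbf{An}(z_m)$ for some $m\ge3$ with $m\ne i$. Form a walk which starts at $z_m$, follows a directed path backward to $v$, and then follows $\pi$ to $z_i$. This walk avoids $p$, since $v\notin\mathbf{An}(p)$ and $\pi$ is a path which starts at $p$. By the choice of $v$, all of its colliders are in $\mathbf{An}^*(p,z_i)$. Hence $z_m\not\perp z_i\mid p$, contrary to A5. This proves the claim.

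Next, $z_1\perp z_2\mid T$. A connecting path would have all of its colliders in $\mathbf{An}^*(z_2)$, so by A4 it would pass through $p$. Its part from $p$ to $z_2$ would contradict the claim.

Finally, $t_1\in\mathbf{An}(z_1)$ and $t_2\in\mathbf{An}(z_2)$, and by (1) neither is in $\mathbf{An}(T)$. Two applications of (c) give $t_1\perp t_2\mid T$. □

*Proof of theorem 5.1.* Every report has at most $k$ variables. By lemma 7.5, the auxiliary and main reports are inconsistent. By lemma 7.4, deleting the main report on $D_\tau$ leaves a family which $\mathcal G_\tau$ fits. Every minimal inconsistent subfamily therefore contains all $N^k$ main reports. Any surplus variables can be left isolated. For fixed $k$, we may take $N$ proportional to $n$, and theorem 3.1 gives the matching upper bound. □

For section 6, we need a description of the separations which involve $Q$.

**Lemma 7.6.** Let $Q\subseteq D$ be a set of childless nodes of a DAG. Suppose that in the projection onto $D$, each $q\in Q$ has parent set $P(q)$ and no bidirected edges. Suppose also that each member of $P(q)$ is tied to every other member of $D\setminus Q$. Then, for statements within $D$ with $q,q'\in Q$ and $v\notin Q$:

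(i) $q\perp v\mid Z$ if and only if $P(q)\subseteq Z$

(ii) $q\perp q'\mid Z$ if and only if $P(q)\subseteq Z$ or $P(q')\subseteq Z$.

*Proof.* If $P(q)\subseteq Z$, then in the projection every path from $q$ to a node outside $Z$ is blocked at its second node. If $r\in P(q)\setminus Z$, follow a directed path backward from $q$ to $r$ and then, if $r\ne v$, a trek which ties $r$ to $v$. This walk has no colliders and avoids $Z$. For (ii), use $r\in P(q)\setminus Z$ and $r'\in P(q')\setminus Z$ in the same way at both ends. □

**Lemma 7.7.** The marginals of $\mathcal G_\alpha$ on $D_0,\dots,D_m$ do not depend on $\alpha$. Its marginal on $\mathcal V\setminus C$ is the same for every $\alpha$ which satisfies the clause $C$. These reports have the following properties:

(i) On $D_0$, $\;\ell\perp b_\ell\mid(M\cup\Lambda)\setminus\{\ell\}$ for every $\ell\in\Lambda$.

(ii) On $D_j$ for $j\in[m]$, $y$ belongs to a minimal separating set for $q_j$ and $e$.

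(iii) In $R_C$, the set $M\cup(\Lambda\setminus C)$ separates $\nu$ and $e$, but no longer does so when $y$ is added.

(iv) In $R_C$, $\;y\perp q_j\mid\{b_{x_j},b_{\bar x_j}\}$ for every $j$, and no set separates $y$ from a literal.

*Proof.* Case $D_0$: Paths through $\nu$ make every member of $M$ a parent of every $b_\ell$ in the projection, and join every two of the $b_\ell$ by a bidirected edge. Paths through $y$ add nothing further. Indeed, if $y\to b_\ell$, then $\ell$ is false, so every literal which is a parent of $y$ is already a parent of $b_\ell$. The projection is thus independent of $\alpha$. In it, $M\cup\Lambda\cup\{b_\ell\}$ is closed under ancestors, and the only neighbors of $b_\ell$ in this set are its parents $(M\cup\Lambda)\setminus\{\ell\}$. This gives (i).

Case $D_j$: The omitted node $\mu_j$ is adjacent to every member of $D_j\setminus Q$, and any two of its parents are adjacent. All pairs in $D_j\setminus Q$ are therefore tied. The omitted nodes $b_{x_j}$ and $b_{\bar x_j}$ have all of their parents in $D_j$, and $q_j$ is their only child. Since one of $x_j,\bar x_j$ is false,
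$$P(q_j)=(M\setminus\{\mu_j\})\cup\Lambda\cup\{\nu,y\}$$
for every $\alpha$. The other members of $Q$ keep their original parents. Lemma 7.6 now determines all of the remaining verdicts, independently of $\alpha$. It also shows that $P(q_j)$ is a minimal separating set for $q_j$ and $e$, which gives (ii).

Case $\mathcal V\setminus C$: Each of $e$, $y$, and the $b_\ell$ has a parent in $C$. For $y$, this is because $\alpha$ satisfies $C$, and for $b_\ell$, it is because $|C|\ge2$. Since $M\cup\Lambda$ is a clique, all pairs in $\mathcal V\setminus(C\cup Q\cup\{\nu\})$ are tied. The node $\nu$ is adjacent to $y$, to every $b_\ell$, and to every member of $M$. Hence lemma 7.6 applies, and determines every verdict with an endpoint in $Q$. These observations give (iv).

It remains to consider $\nu$ together with a node $v\in(\Lambda\setminus C)\cup\{e\}$. For every $\alpha$, the proper descendants of $\nu$ are $y$, the $b_\ell$, and the members of $Q$. We claim that $\nu\perp v\mid Z$ exactly when $M\subseteq Z$ and $Z$ contains none of these descendants.

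This condition is sufficient, because the parents of a node, together with any other nondescendants, separate it from each remaining nondescendant. If some $\mu\in M$ is not in $Z$, then $\nu\leftarrow\mu\to v$ is active. If $Z$ contains a descendant of $\nu$, then some $d\in\{y\}\cup\{b_\ell:\ell\in\Lambda\}$ is in $\mathbf{An}(Z)$. Let $\lambda\in C$ be a parent of $d$. The path $\nu\to d\leftarrow\lambda$, followed by the edge between $\lambda$ and $v$, is active. This proves the claim, which determines the last verdicts and gives (iii). □

*Proof of theorem 6.1.* The reports are well defined by lemma 7.7. Suppose some MAG fits all of them, and let $U=M\cup\Lambda$.

By lemma 7.7(iii) and (b), $y\notin\mathbf{An}^*(\{e\}\cup(U\setminus C))$ for every clause $C$. Since $\Phi$ is unsatisfiable, no literal belongs to every clause. Hence
$$y\notin\mathbf{An}^*(\{e\}\cup U).\tag{3}$$

By lemma 7.7(ii), (a), and (3), $y\in\mathbf{An}(q_j)$ for each $j$. By lemma 7.7(iv), a directed path from $y$ to $q_j$ must pass through $b_{x_j}$ or $b_{\bar x_j}$. Choose $f_j\in\{x_j,\bar x_j\}$ with $y\in\mathbf{An}(b_{f_j})$, and let $F=\{f_1,\dots,f_m\}$.

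Lemma 7.7(i), (3), and (c) give $y\perp f\mid U\setminus\{f\}$ for every $f\in F$. By (d),
$$y\perp f\mid U\setminus F\qquad\text{for every }f\in F.\tag{4}$$

The assignment which makes every member of $F$ false must falsify some clause $C$, so $C\subseteq F$. Since $|C|<m$, there is an $f\in F\setminus C$. For this $f$, statement (4) uses no variable in $C$, so it receives a verdict in $R_C$. By lemma 7.7(iv), that verdict is false, which is a contradiction. □

Finally, we choose the formula.

*Proof of theorem 6.2.* For each $i\in[k]$, use Boolean variables $x_{i1},\dots,x_{iN}$ and $s_{i1},\dots,s_{i,N-1}$, so that $m=k(2N-1)$. For each $i$, include the clauses
$$x_{i1}\vee s_{i1},\qquad \bar s_{i,j-1}\vee x_{ij}\vee s_{ij}\quad(1<j<N),\qquad \bar s_{i,N-1}\vee x_{iN}.$$
These force at least one of $x_{i1},\dots,x_{iN}$ to be true. For each $\tau\in[N]^k$, also include
$$C_\tau=\bar x_{1,\tau_1}\vee\dots\vee\bar x_{k,\tau_k}.$$
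The resulting formula is unsatisfiable, and each clause has between 2 and $k\le m-1$ literals.

Let $\alpha_\tau$ make $x_{ij}$ true exactly when $j=\tau_i$, and $s_{ij}$ true exactly when $j<\tau_i$. This assignment satisfies every clause except $C_\tau$. By theorem 6.1, the family of all auxiliary and clause reports is inconsistent, while $\mathcal G_{\alpha_\tau}$ fits every member except $R_{C_\tau}$. Every minimal inconsistent subfamily therefore contains the $N^k$ reports $R_{C_\tau}$.

Since $k\ge3$, each report omits at most $k$ variables. The construction uses $6m+3\le12kN$ variables. Any surplus variables can be added as isolated nodes to every $\mathcal G_\alpha$ and included in every report, which preserves all of the properties above. For fixed $k$, we may take $N$ proportional to $n$, and theorem 3.1 gives the matching upper bound. □
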